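\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nospace,noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{\mathsf{Tr}}}
\newcommand{\diag}{\operatorname{\mathsf{diag}}}
\newcommand{\adj}{\operatorname{\mathsf{adj}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{\Lambda}}
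\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Exact Inverse Moments of Correlated Gram Matrices Built from Isotropic Complex Stable Entries, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies, in fixed dimensions, the inverse moments of $\bS=\bSig^{1/2}\bH^*\bL\bH\bSig^{1/2}$. Here $\bL$ and $\bSig$ are positive definite, and the $n\times m$ matrix $\bH$, $n\ge m$, has independent entries with a common isotropic complex $\alpha$-stable law, $0<\alpha\le2$. The Gaussian model is the case $\alpha=2$. For $\alpha<2$ the entries have infinite variance and unitary invariance is lost. We prove that the inverse moment of order $s>0$ is finite exactly when $s<n-m+1$, and that it is then a sum of $m$ products in which $\bL$ and $\bSig$ are separated. When $\bL$ is diagonal, which is no restriction in the Gaussian case, every finite inverse moment of integer order becomes a single integral involving one scalar special function. We apply the results to the errors of the best linear unbiased and linear minimum mean square error estimators, and to weighted sample correlation matrices of impulsive data.
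\end{abstract}

\section{Introduction and basic assumptions}

The error of a linear estimator with a random design is governed by the inverse of a Gram matrix. Many performance measures in signal processing and communications are therefore inverse moments $\frac1m\E\Tr\bS^{-r}$ of an $m\times m$ random matrix $\bS$. Large-dimensional approximations of these moments can be poor for small systems, which makes exact expressions useful.

For Gaussian designs much is known. Starting from the Mellin transform in \cite{alfano}, Elkhalil, Kammoun, Al-Naffouri and Alouini \cite[Theorem 1]{source} found a closed form for the inverse moments of $\bH^*\bL\bH$. They assume that $\bH$ is an $n\times m$ standard complex Gaussian matrix, that $\bL$ has distinct eigenvalues, and that $r$ is an integer with $1\le r\le\min(m,n-m)$. The same authors later gave a numerically stable method for the positive moments \cite{stable}. Exact eigenvalue densities are available for two-sided correlation and for real Gaussian entries \cite{simon,recher,waltner}. Weingarten calculus gives moments of the entries of certain inverse compound Wishart matrices \cite{cms}, and the range of finite Gaussian inverse moments is determined in \cite{kumari}. These works all depend on Gaussianity or on invariance under rotations.

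Impulsive signals are commonly modeled by $\alpha$-stable laws \cite{nikias,st}. A matrix with independent non-Gaussian stable entries is not rotation invariant, and the theory of its spectrum is mostly asymptotic. The limiting spectral law was predicted in \cite{cizeau} and established in \cite{bag} for symmetric matrices and in \cite{bdg} for Gram matrices. The closest exact result that we know is due to Soshnikov and Fyodorov \cite{sf}. They wrote the mean of $\det(\bI+t\bH^T\bH)^{-1/2}$ in terms of the characteristic function of the entries, and used it to study the largest singular values of Cauchy matrices. We are not aware of an earlier exact evaluation, in general dimensions, of the inverse moments of a Gram matrix with independent and identically distributed (i.i.d.) non-Gaussian entries.

In this paper we extend the theorem of \cite{source} to the whole isotropic stable family. Throughout, $0<\alpha\le2$, $n\ge m\ge1$, and the entries of the $n\times m$ matrix $\bH$ are independent copies of a complex variable $h$ with
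\begin{equation}\label{eq:cf}
\E\exp\big(2\ii\re(\bar c\,h)\big)=\exp(-|c|^\alpha),\qquad c\in\mathbb C .
\end{equation}
This is the standard complex Gaussian law for $\alpha=2$ and the isotropic Cauchy law for $\alpha=1$. For deterministic positive definite matrices $\bL$ of size $n$ and $\bSig$ of size $m$, we consider
\begin{equation}\label{eq:S}
\bS=\bSig^{1/2}\bH^*\bL\bH\bSig^{1/2},\qquad \mu(-s)=\frac1m\E\Tr\bS^{-s}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, gives $\mu(-s)$ for all $0<\re s<n-m+1$ in terms of quantities that involve $\bL$ alone or $\bSig$ alone. Eigenvalues may be repeated. For diagonal $\bL$ and integer orders, the result is an explicit single integral (Corollary~\ref{cor:diag}), which covers every moment treated in \cite[Theorem 1]{source}. For nondiagonal $\bL$ and $\alpha<2$, the factors that depend on $\bL$ remain averages over $n$ scalar variables. The formula comes from an identity in distribution for the ordered, randomly rescaled eigenvalues of $\bS$ (Theorem~\ref{thm:law}).

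The proof starts from the Gaussian representation of a reciprocal determinant used in \cite{sf}. It also uses two classical facts. The mean squared determinant of a matrix with independent entries depends only on their first two moments, as in \cite{gg}, and the Newton tensors of a Hessian are divergence free \cite{reilly}. The additional observation is that, under the Fourier weight of \cite{sf}, both the means and the variances of stable entries form arrays of rank one.

Section II contains the exact results, a large-dimensional limit and some examples. Section III gives applications to linear estimation and to sample correlation matrices, and Section IV concludes. The longer proofs are in the appendices.

\emph{Notations:} Bold letters denote matrices and vectors. The symbols $\bQ^*$, $\|\bQ\|$ and $\adj\bQ$ stand for the conjugate transpose, the spectral norm and the adjugate. The elementary and complete symmetric polynomials of the eigenvalues of $\bQ$ are defined by
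\[
\det(\bI+x\bQ)=\sum_{l\ge0}\se_l(\bQ)x^l,\qquad \det(\bI-x\bQ)^{-1}=\sum_{l\ge0}\sh_l(\bQ)x^l .
\]
We write $\mathcal{CN}(\mathbf 0,\bQ)$ for the circular complex Gaussian law with covariance $\bQ$, and $\overset{d}{=}$ for equality in distribution. The letter $K$ denotes a finite constant that may change between occurrences. Finally,
\[
\gamma=\alpha/2,\qquad \kappa=2/\alpha .
\]

\section{Exact expressions for the moments}

Let $a$ be the positive stable variable with $\E e^{-ya}=e^{-y^\gamma}$ for $y\ge0$ \cite{st}, so that $a=1$ when $\alpha=2$. By \eqref{eq:cf}, $h\overset{d}{=}\sqrt a\,g$ with $g\sim\mathcal{CN}(0,1)$ independent of $a$. In particular $\bH$ has a density and $\bS$ is almost surely invertible. For $s>0$,
\begin{equation}\label{eq:omega}
\omega_s:=\E a^{-s}=\frac1{\Gamma(s)}\int_0^\infty y^{s-1}e^{-y^\gamma}dy=\frac{\Gamma(1+\kappa s)}{\Gamma(1+s)} .
\end{equation}
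Let $\mathbf A$ and $\mathbf B$ be diagonal matrices of sizes $n$ and $m$ whose diagonal entries are independent copies of $a$, and put
\[
\bL_\alpha=\mathbf A^{1/2}\bL\mathbf A^{1/2},\qquad \bSig_\alpha=\mathbf B^{1/2}\bSig\mathbf B^{1/2}.
\]
By \eqref{eq:omega}, $\|\bL_\alpha^{-1}\|$ and $\|\bSig_\alpha^{-1}\|$ have finite moments of all positive orders. We shall express the moments of $\bS$ through these two matrices.

\subsection{Exact Moments in Fixed Dimensions}

The first step is to split a trace into terms that can be computed one at a time.

\begin{mydef}
Let $\bQ$ be a positive definite matrix of size $N$, possibly random, with eigenvalues $\lambda_1,\dots,\lambda_N$. Let $\eta_1,\dots,\eta_N$ be i.i.d.\ and independent of $\bQ$, with $\Prob(\eta_l>t)=1/(1+t)$ for $t\ge0$. We denote by $X_k(\bQ)$ the $k$th smallest of the ratios $\eta_l/\lambda_l$, and set
\[
\cM_k(s;\bQ)=\E\,X_k(\bQ)^s\quad(1\le k\le N),\qquad \cM_0(s;\bQ)=0 .
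\]
\end{mydef}

Given $\bQ$, the probability that exactly $l$ of the ratios are at most $t$ equals
\[
p_l(t;\bQ)=\frac{t^l\,\se_l(\bQ)}{\det(\bI+t\bQ)} .
\]
Partial sums of these functions also occur as the reliability of optimum combining in Rayleigh fading \cite{gsc}. Integrating the tail of $X_k(\bQ)$, and using $\E\eta_l^s=\pi s/\sin\pi s$, we obtain
\begin{align}
\cM_k(s;\bQ)&=s\int_0^\infty t^{s-1}\sum_{l=0}^{k-1}\E\,p_l(t;\bQ)\,dt, && s>0,\label{eq:tail}\\
\sum_{k=1}^N\cM_k(s;\bQ)&=\frac{\pi s}{\sin\pi s}\,\E\Tr\bQ^{-s}, && 0<s<1.\label{eq:sum}
\end{align}
To pass beyond $s=1$ we need a continuation. Its values at the integers involve the polynomials
\[
\chi_{r,b}(\bR)=\sum_{l=b+1}^{r}(-1)^{l-b-1}\se_l(\bR)\,\sh_{r-l}(\bR),\qquad r\ge1,\ b\ge0 .
\]
They vanish for $b\ge r$, and otherwise are the Schur polynomials of the hooks $(r-b,1^b)$ \cite[Ch.~I]{macdonald}. In particular $\chi_{r,0}=\sh_r$ and $\chi_{r,r-1}=\se_r$.

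\begin{lemma}\label{lem:cont}
Let $\bQ$ be a random positive definite matrix of size $N$, and let $1\le k\le N$.
\begin{enumerate}
\item Suppose that $\|\bQ^{-1}\|$ has finite moments of all positive orders. For $s>0$, $\cM_k(s;\bQ)$ is finite if and only if $s<N-k+1$.
\item Suppose that $\E\|\bQ^{-1}\|^\rho<\infty$ for some $\rho>1$. Then
\[
\cW_k(s;\bQ):=\frac{\sin\pi s}{\pi s}\,\cM_k(s;\bQ)
\]
extends holomorphically from $0<\re s<1$ to $0<\re s<\rho$. For integers $1\le r<\rho$,
\begin{equation}\label{eq:Wint}
\cW_k(r;\bQ)=(-1)^{N-k}\,\E\,\chi_{r,N-k}(\bQ^{-1}).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A, where the extension is written out in \eqref{eq:Wexplicit}.
\end{proof}

By \eqref{eq:tail} and \eqref{eq:sum}, the quantities to compute are $\E\,p_k(t;\bS)$. We express them through a Gaussian vector $\bxi\sim\mathcal{CN}(\mathbf 0,\bL)$. Put
\[
\psi=\sum_{i=1}^n|\xi_i|^\alpha,\qquad d_i=\gamma|\xi_i|^{\alpha-2},\qquad \bD=\diag(d_1,\dots,d_n),
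\]
and define matrices $\bT_k$ and scalars $\varepsilon_k$, $\beta_k$ by
\[
\adj(\bI+x\bL\bD)=\sum_{k\ge0}x^k\bT_k,\qquad
\varepsilon_k=\se_k(\bL\bD),\qquad
\beta_k=\kappa\,\bxi^*\bD(\varepsilon_k\bI-\bT_k)\bxi .
\]
Note that $\varepsilon_0=1$ and $\beta_0=0$. A prime marks the same objects built from $\bSig$ and an independent vector $\bxi'\sim\mathcal{CN}(\mathbf 0,\bSig)$.

\begin{proposition}\label{prop:fourier}
Let $t>0$, $\tau=t^\gamma$ and $0\le k\le m$. Then $0\le\beta_k\le\psi\varepsilon_k$ and
\begin{equation}\label{eq:oneside}
\E\,p_k(t;\bL_\alpha)=\tau^k\,\E\big[\varepsilon_k e^{-\tau\psi}\big].
\end{equation}
The same statements hold for $\bSig_\alpha$ and the primed quantities. Moreover,
\begin{equation}\label{eq:twoside}
\E\,p_k(t;\bS)=\tau^k\,\E\Big[\big(k!\,\varepsilon_k\varepsilon_k'-(k-1)!\,\tau\beta_k\beta_k'\big)e^{-\tau\psi\psi'}\Big],
\end{equation}
where the second term is absent for $k=0$.
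\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

A Mellin transform in $\tau$ will separate the primed and unprimed variables in \eqref{eq:twoside}. The remaining difficulty is $\beta_k$, which does not appear in \eqref{eq:oneside}. The following relation eliminates it.

\begin{proposition}\label{prop:ibp}
For $\tau>0$ and $1\le k\le m$,
\begin{equation}\label{eq:ibp}
\E\big[(\psi\varepsilon_{k-1}-\beta_{k-1})e^{-\tau\psi}\big]=\E\big[(k\varepsilon_k-\tau\beta_k)e^{-\tau\psi}\big],
\end{equation}
and the same holds for the primed quantities.
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

Together, the two propositions give an identity in distribution.

\begin{theorem}\label{thm:law}
Let $\bS$ be given by \eqref{eq:cf}--\eqref{eq:S}, with $0<\alpha\le2$, $n\ge m$, and $\bL$, $\bSig$ positive definite. For $1\le k\le m$ and $0<\re s<1$,
\begin{equation}\label{eq:factor}
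\cM_k(s;\bS)=\frac{\Gamma(k)}{\Gamma(k+\kappa s)}\,\cM_k(s;\bL_\alpha)\,\cM_k(s;\bSig_\alpha).
\end{equation}
Equivalently, if $G_k$ is a gamma variable with shape $k$ and unit scale, then
\begin{equation}\label{eq:law}
G_k^{\,\kappa}\,X_k(\bS)\overset{d}{=}X_k(\bL_\alpha)\,X_k(\bSig_\alpha),
\end{equation}
with independent factors on each side.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

For the integer orders we use the constants
\[
C_{r,b}=\E\,\chi_{r,b}(\bSig_\alpha^{-1}).
\]
Each is a finite sum. One expands the polynomial $\chi_{r,b}\big(\bSig^{-1}\diag(x_1,\dots,x_m)\big)$ and replaces every power $x_j^l$ by $\omega_l=\Gamma(1+\kappa l)/l!$. For example,
\begin{equation}\label{eq:C}
\begin{gathered}
C_{1,0}=\omega_1\Tr\bSig^{-1},\qquad C_{2,1}=\omega_1^2\,\se_2(\bSig^{-1}),\\
C_{2,0}=\omega_1^2\,\sh_2(\bSig^{-1})+(\omega_2-\omega_1^2)\sum_{j=1}^m[\bSig^{-1}]_{j,j}^2 .
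\end{gathered}
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Theorem~\ref{thm:law}, the following hold.
\begin{enumerate}
\item For real $s>0$, $\mu(-s)$ is finite if and only if $s<n-m+1$. For all complex $s$ with $0<\re s<n-m+1$,
\begin{equation}\label{eq:main}
\mu(-s)=\frac1m\sum_{k=1}^m\frac{\Gamma(k)}{\Gamma(k+\kappa s)}\,\cM_k(s;\bL_\alpha)\,\cW_k(s;\bSig_\alpha).
\end{equation}
\item For every integer $r$ with $1\le r\le n-m$,
\begin{equation}\label{eq:integer}
\mu(-r)=\frac1m\sum_{b=0}^{\min(r,m)-1}(-1)^bJ_{r,b},\qquad
J_{r,b}=\frac{\Gamma(m-b)\,C_{r,b}}{\Gamma(m-b+\kappa r)}\,\cM_{m-b}(r;\bL_\alpha).
\end{equation}
Each term of this sum is itself a moment: $J_{r,b}=\E\,\chi_{r,b}(\bS^{-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

For diagonal $\bL$, the remaining averages reduce to the scalar function
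\[
\ell(t)=\E\frac1{1+ta}=\int_0^\infty e^{-x-(tx)^\gamma}dx .
\]
Up to a change of variable, this function also appears in the limiting equations of \cite{bag,bdg}.

\begin{corollary}\label{cor:diag}
In Theorem~\ref{thm:main}, let $\bL=\diag(\theta_1,\dots,\theta_n)$, where the $\theta_i>0$ need not be distinct. Define $\pi_l(t)$ by
\begin{equation}\label{eq:pi}
\sum_{l=0}^n\pi_l(t)x^l=\prod_{i=1}^n\Big(\ell(\theta_it)+x\big(1-\ell(\theta_it)\big)\Big).
\end{equation}
Then, for every positive definite $\bSig$ and every integer $1\le r\le n-m$,
\begin{equation}\label{eq:single}
\mu(-r)=\frac rm\int_0^\infty t^{r-1}\sum_{b=0}^{\min(r,m)-1}\frac{(-1)^b\,\Gamma(m-b)\,C_{r,b}}{\Gamma(m-b+\kappa r)}\sum_{l=0}^{m-b-1}\pi_l(t)\,dt .
\end{equation}
\end{corollary}
\begin{proof}
The eigenvalues $a_i\theta_i$ of $\bL_\alpha$ are independent, and
\[
\sum_l p_l(t;\bL_\alpha)x^l=\prod_i\frac{1+xta_i\theta_i}{1+ta_i\theta_i}.
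\]
Hence $\E\,p_l(t;\bL_\alpha)=\pi_l(t)$. Now insert \eqref{eq:tail} into \eqref{eq:integer}.
\end{proof}

Once the values $\ell(\theta_it)$ are known, $\pi_0(t),\dots,\pi_{m-1}(t)$ follow from \eqref{eq:pi} in $O(nm)$ operations.

\begin{remark}
If $\alpha=2$, then $\bL_\alpha=\bL$, and \eqref{eq:single} holds for every positive definite $\bL$ with $\pi_l(t)=p_l(t;\bL)$. For $\bSig=\bI_m$, the hook-content formula \cite[Ch.~I]{macdonald} gives $C_{r,b}=\binom{r-1}{b}\frac{\Gamma(m-b+r)}{r!\,\Gamma(m-b)}$. Thus, for $1\le r\le n-m$,
\begin{equation}\label{eq:gauss}
\mu(-r)=\frac{1}{m\,(r-1)!}\sum_{b=0}^{\min(r,m)-1}(-1)^b\binom{r-1}{b}\sum_{l=0}^{m-b-1}\se_l(\bL)\int_0^\infty\frac{t^{r+l-1}\,dt}{\det(\bI+t\bL)} .
\end{equation}
When the eigenvalues $\theta_i$ are distinct, partial fractions evaluate the integral as
\[
(-1)^{r+l-1}\sum_{i=1}^n\frac{\theta_i^{\,n-1-r-l}\log\theta_i}{\prod_{j\ne i}(\theta_i-\theta_j)} .
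\]
This is a logarithmic closed form for the moments of \cite[Theorem 1]{source}, without the condition $r\le m$. The Gaussian formulas can also be approached through the known densities \cite{alfano,simon,recher}. The main contribution here is the range $\alpha<2$.
\end{remark}

\begin{remark}
For $\alpha<2$ we have $\omega_2>\omega_1^2$. The expression for $C_{2,0}$ in \eqref{eq:C} then shows that, for $m\ge2$ and $n\ge m+2$, the moment $\mu(-2)$ depends on the eigenvectors of $\bSig$. Unlike in the Gaussian case, the correlation matrices cannot be replaced by their spectra.
\end{remark}

\subsection{Asymptotic First Inverse Moment}

For $\bSig=\bI_m$, diagonal $\bL$ and $n>m$, formula \eqref{eq:single} reads
\begin{equation}\label{eq:first}
\mu(-1)=\frac{\Gamma(1+\kappa)\Gamma(m)}{\Gamma(m+\kappa)}\int_0^\infty\sum_{l=0}^{m-1}\pi_l(t)\,dt .
\end{equation}
The integrand is a probability, and its large-dimensional limit follows from the law of large numbers.

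\begin{corollary}
Fix $\alpha$, and let $n\to\infty$ with $m/n\to\delta\in(0,1)$. Let $\bSig=\bI_m$ and $\bL=\diag(\theta_1,\dots,\theta_n)$. Suppose that all $\theta_i$ are at least a fixed $\theta_0>0$ and that their empirical distribution converges weakly to a probability measure $\varrho$. Then
\[
m^{\kappa}\mu(-1)\longrightarrow\Gamma(1+\kappa)\,t_*,
\]
where $t_*$ is the unique positive solution of $\int\ell(\theta t)\,d\varrho(\theta)=1-\delta$.
\end{corollary}
\begin{proof}
The integrand in \eqref{eq:first} is $\Prob(Y_t\ge n-m+1)$, where $Y_t$ is a sum of independent Bernoulli variables with means $\ell(\theta_it)$. By Chebyshev's inequality, $Y_t/n$ converges in probability to $\int\ell(\theta t)\,d\varrho(\theta)$. This limit decreases strictly and continuously from $1$ to $0$. The integrand therefore tends to $1$ for $t<t_*$ and to $0$ for $t>t_*$. Since $\ell(t)\le\omega_1/t$, Markov's inequality for $Y_t(Y_t-1)$ bounds the integrand by
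\[
\min\Big\{1,\ \frac{n^2\omega_1^2}{(n-m)^2\theta_0^2t^2}\Big\}.
\]
Dominated convergence and $\Gamma(m+\kappa)/\Gamma(m)\sim m^\kappa$ finish the proof.
\end{proof}

For $\alpha=2$, the equation for $t_*$ is the limiting form, at $z=0$, of the fixed point equation used in \cite{source}.

\subsection{Examples}

\emph{White Gaussian matrices.} Let $\alpha=2$, $\bL=\bI_n$ and $\bSig=\bI_m$. Then $X_k(\bI_n)$ has a beta prime law, and
\[
\cM_k(r;\bI_n)=\frac{\Gamma(k+r)\,\Gamma(n-k+1-r)}{\Gamma(k)\,\Gamma(n-k+1)} .
\]
For $n\ge m+2$, Theorem~\ref{thm:main} returns the classical values $\mu(-1)=1/(n-m)$ and $\mu(-2)=n/\big((n-m)^3-(n-m)\big)$.

\emph{Cauchy matrices.} For $\alpha=1$,
\[
\ell(t)=1-\tfrac12\sqrt{\pi t}\;e^{t/4}\operatorname{erfc}\big(\tfrac12\sqrt t\big).
\]
With $\bL=\bI_n$, $\bSig=\bI_m$ and $n>m$, formula \eqref{eq:first} becomes
\[
\mu(-1)=\frac{2}{m(m+1)}\int_0^\infty\sum_{l=0}^{m-1}\binom nl\big(1-\ell(t)\big)^l\ell(t)^{n-l}\,dt .
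\]

\emph{The mean log-determinant.} Let $n=m$ and $\bL=\bSig=\bI_n$, and write $\gamma_{\mathrm E}$ for Euler's constant. We have $\E\log\eta_l=0$ and, by \eqref{eq:omega}, $\E\log a=(\kappa-1)\gamma_{\mathrm E}$. Taking mean logarithms in \eqref{eq:law} and summing over $k$ gives
\begin{equation}\label{eq:logdet}
\E\log|\det\bH|^2=\kappa\sum_{k=1}^n\frac{\Gamma'(k)}{\Gamma(k)}+2n(\kappa-1)\gamma_{\mathrm E}.
\end{equation}

For $n=2$ this can be checked directly for every $\alpha$. Given the first row, $\det\bH$ is distributed as $(|H_{11}|^\alpha+|H_{12}|^\alpha)^{1/\alpha}h$. Write $|H_{1j}|^2=a_jE_j$ with $E_j$ standard exponential. The variables $(E_2/a_1)^\gamma$ and $(E_1/a_2)^\gamma$ are independent and standard exponential, so $|H_{12}/H_{11}|^\alpha\overset{d}{=}\eta_1$. Hence
\[
\E\log|\det\bH|^2=2\,\E\log|h|^2+\kappa\,\E\log(1+\eta_1)=2(\kappa-2)\gamma_{\mathrm E}+\kappa,
\]
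in agreement with \eqref{eq:logdet}.

\section{Applications of the inverse moments}

We now treat the estimation problems of \cite{source} with a design matrix whose entries follow \eqref{eq:cf}.

\subsection{Linear Estimation}

Consider the model
\[
\mathbf y=\bH\bSig^{1/2}\mathbf x+\mathbf z .
\]
The matrix $\bH\bSig^{1/2}$ is known to the estimator. The noise $\mathbf z$ is centered, is independent of $\bH$, and has a positive definite covariance $\bSig_z$. We set $\bL=\bSig_z^{-1}$.

\subsubsection{Mean and variance of the BLUE error}
Given $\bH$, the best linear unbiased estimator (BLUE) has mean square error $\Tr\bS^{-1}$. For $n>m$, Theorem~\ref{thm:main} gives
\[
\E\|\hat{\mathbf x}_{\mathrm{blue}}-\mathbf x\|^2=J_{1,0}=\frac{\Gamma(1+\kappa)\Gamma(m)}{\Gamma(m+\kappa)}\,\Tr\big(\bSig^{-1}\big)\,\cM_m(1;\bL_\alpha).
\]
The theorem also describes how this error varies with the design. Indeed $(\Tr\bR)^2=\chi_{2,0}(\bR)+\chi_{2,1}(\bR)$, so that for $m\ge2$ and $n\ge m+2$,
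\[
\operatorname{Var}\big(\Tr\bS^{-1}\big)=J_{2,0}+J_{2,1}-J_{1,0}^2 .
\]
If the noise components are uncorrelated, with arbitrary positive variances, each $J_{r,b}$ is a single integral of the functions $\pi_l$.

\subsubsection{The average LMMSE error}
Suppose in addition that $\mathbf x$ is centered, is independent of $(\bH,\mathbf z)$, and has covariance $\sigma_x^2\bI_m$. The linear minimum mean square error (LMMSE) estimator has average error $\mathcal E=\E\Tr(\sigma_x^{-2}\bI_m+\bS)^{-1}$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:law}, for every $\sigma_x>0$,
\[
\mathcal E=\frac1{2\pi\ii}\int_{\frac12-\ii\infty}^{\frac12+\ii\infty}\frac{\sigma_x^{2-2s}}{s}\sum_{k=1}^m\frac{\Gamma(k)}{\Gamma(k+\kappa s)}\,\cM_k(s;\bL_\alpha)\,\cM_k(s;\bSig_\alpha)\,ds .
\]
Moreover, for every integer $L$ with $0\le L\le n-m-1$,
\[
0\le(-1)^L\Big(\mathcal E-m\sum_{l=0}^{L-1}\frac{(-1)^l}{\sigma_x^{2l}}\,\mu(-l-1)\Big)\le\frac{m\,\mu(-L-1)}{\sigma_x^{2L}} .
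\]
\end{corollary}
\begin{proof}
For $u>0$ we have $(1+u)^{-1}=\frac1{2\pi\ii}\int_{\re s=1/2}\frac{\pi u^{-s}}{\sin\pi s}\,ds$. Apply this to the eigenvalues of $\sigma_x^2\bS$. Fubini's theorem applies because $\mu(-1/2)<\infty$, and \eqref{eq:main} gives the first claim. For the second, expand $(\sigma_x^{-2}+\lambda)^{-1}$ as a geometric sum with $L$ terms. The remainder is $(-\sigma_x^2\lambda)^{-L}(\sigma_x^{-2}+\lambda)^{-1}$, which has sign $(-1)^L$ and modulus at most $\sigma_x^{-2L}\lambda^{-L-1}$.
\end{proof}

\subsection{Sample Correlation Matrix}

Let $\mathbf u(k)=\bR^{1/2}\mathbf x(k)\in\mathbb C^m$ for $1\le k\le n$, where $\bR$ is positive definite and all entries of the vectors $\mathbf x(k)$ are independent copies of $h$. For $\alpha<2$ the covariance does not exist, and $\bR$ describes only the mixing of the sources. For a forgetting factor $\lambda\in(0,1)$, put
\[
\hat{\bR}=(1-\lambda)\sum_{k=1}^n\lambda^{n-k}\mathbf u(k)\mathbf u(k)^* .
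\]
The matrix $\bR^{-1/2}\hat\bR\bR^{-1/2}$ has the form \eqref{eq:S}, with $\bSig=\bI_m$ and diagonal $\bL$ given by $\theta_k=(1-\lambda)\lambda^{n-k}$. For $m\ge2$ and $n\ge m+2$, the loss considered in \cite{source} is therefore
\[
\E\big\|\bR^{1/2}\hat\bR^{-1}\bR^{1/2}-\bI_m\big\|_F^2=m-2J_{1,0}+J_{2,0}-J_{2,1},
\]
where $\|\cdot\|_F$ is the Frobenius norm. It is finite for every $\alpha\in(0,2]$, and Corollary~\ref{cor:diag} expresses it as a single integral for each $\lambda$.

\section{Conclusion}

We have extended the exact computation of inverse moments of correlated Gram matrices from Gaussian entries to i.i.d.\ isotropic complex stable entries. The formula allows positive definite correlation on both sides and holds at every positive order for which the moment is finite. For diagonal $\bL$ and integer orders it is an explicit single integral. We have not obtained such a reduction for nondiagonal $\bL$ when $\alpha<2$, and the argument does not cover real or non-isotropic stable entries.

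\section*{Appendix A\\Proof of Lemma~\ref{lem:cont}}

1) The event $X_k(\bQ)>t$ requires $N-k+1$ of the ratios to exceed $t$. Given $\bQ$, the ratios are independent and each exceeds $t$ with probability at most $\|\bQ^{-1}\|/t$. Thus $\Prob(X_k(\bQ)>t)\le Kt^{-(N-k+1)}$. In the other direction, this probability is at least $\E\,p_{k-1}(t;\bQ)$, and
\[
t^{N-k+1}p_{k-1}(t;\bQ)\longrightarrow\se_{k-1}(\bQ)/\det\bQ>0\qquad(t\to\infty).
\]
Fatou's lemma gives a lower bound of the same order, which proves the claim.

2) Put $\bR=\bQ^{-1}$, $b=N-k$ and
\[
F(y)=\sum_{l=0}^{k-1}p_l(1/y;\bQ)=\sum_{l=b+1}^{N}\frac{y^l\,\se_l(\bR)}{\det(\bI+y\bR)} .
\]
Then $0\le F\le1$ on $[0,\infty)$ and $F(0)=0$. The Taylor coefficients of $F$ at $0$ are $f_r=(-1)^{r-b-1}\chi_{r,b}(\bR)$.

The function $F$ is a finite sum of products of factors $(1+y/\lambda_j)^{-1}$ and $1-(1+y/\lambda_j)^{-1}$. Hence $|F^{(l)}(y)|\le K\|\bR\|^l$ for $y\ge0$, with $K$ depending only on $l$ and $N$. Let $L$ be the integer with $L<\rho\le L+1$. By Taylor's theorem, $|F(y)-\sum_{r=1}^Lf_ry^r|$ is bounded both by $K(y\|\bR\|)^{L}$ and by $K(y\|\bR\|)^{L+1}$. It is therefore bounded by $K(y\|\bR\|)^\rho$.

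Substituting $t=1/y$ in \eqref{eq:tail}, we get for $0<\re s<1$
\begin{equation}\label{eq:Wexplicit}
\cW_k(s;\bQ)=\frac{\sin\pi s}{\pi}\Bigg[\int_0^1\E\Big(F(y)-\sum_{r=1}^Lf_ry^r\Big)\frac{dy}{y^{s+1}}+\sum_{r=1}^L\frac{\E f_r}{r-s}+\int_1^\infty\E F(y)\frac{dy}{y^{s+1}}\Bigg].
\end{equation}
Both integrals are holomorphic for $0<\re s<\rho$, and the zeros of the sine cancel the poles of the sum. The value at an integer $s=r\le L$ is $(-1)^{r-1}\E f_r$, which is \eqref{eq:Wint}.

\section*{Appendix B\\Proof of Proposition~\ref{prop:fourier}}

We use the following fact here and in Appendix C. The density of $\bxi$ is at most $K\exp(-\|\bxi\|^2/\|\bL\|)$, and $|\xi_i|^{\alpha-2}$ is locally integrable on $\mathbb C$. Therefore
\begin{equation}\label{eq:integrable}
\E\Big[(1+\|\bxi\|)^p\prod_{i=1}^n(1+d_i)\Big]<\infty\qquad\text{for every }p\ge0,
\end{equation}
and likewise for $\bxi'$. Also, differentiating the Laplace transform of $a$ gives, for $y>0$,
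\begin{equation}\label{eq:laplace}
\E[ae^{-ay}]=\gamma y^{\gamma-1}e^{-y^\gamma},\qquad
\E[a^2y\,e^{-ay}]=\big(\gamma(1-\gamma)y^{\gamma-1}+\gamma^2y^{2\gamma-1}\big)e^{-y^\gamma}.
\end{equation}

\emph{Step 1: the one-sided statements.}
We have $\det(\bI+t\bL_\alpha)^{-1}=\E_{\bxi}\exp(-t\sum_ia_i|\xi_i|^2)$. We also have $\se_k(\bL_\alpha)=\sum_{|I|=k}\det\bL_{I,I}\prod_{i\in I}a_i$, where $\bL_{I,I}$ is a principal submatrix. All terms are nonnegative, so we may average over the $a_i$ first. By \eqref{eq:laplace}, $t\,\E_a[ae^{-ta|\xi_i|^2}]=\tau d_ie^{-\tau|\xi_i|^\alpha}$, and \eqref{eq:oneside} follows.

Put $\widetilde\bL=\bD^{1/2}\bL\bD^{1/2}$ and $\bze=\bD^{1/2}\bxi$, so that $\|\bze\|^2=\gamma\psi$. Let $\tilde\lambda_i$ be the eigenvalues of $\widetilde\bL$, and let $\tilde\zeta_i$ be the coordinates of $\bze$ in a corresponding orthonormal eigenbasis. Since $\widetilde\bL=\bD^{1/2}(\bL\bD)\bD^{-1/2}$, the matrix $\bD^{1/2}\bT_k\bD^{-1/2}$ is the coefficient of $x^k$ in $\adj(\bI+x\widetilde\bL)$. It is diagonal in this basis, with $i$th entry $\sum_{|I|=k,\,i\notin I}\prod_{j\in I}\tilde\lambda_j$. Consequently
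\begin{equation}\label{eq:beta}
\varepsilon_k=\sum_{|I|=k}\prod_{i\in I}\tilde\lambda_i,\qquad
\beta_k=\kappa\sum_{|I|=k}\Big(\prod_{i\in I}\tilde\lambda_i\Big)\sum_{i\in I}|\tilde\zeta_i|^2 .
\end{equation}
This proves $0\le\beta_k\le\psi\varepsilon_k$.

\emph{Step 2: Fourier representation.}
Set $c_{ij}=\sqrt t\,\xi_i\overline{\xi_j'}$. Averaging first over $\bxi$ and then over $\bxi'$ shows that
\[
\frac1{\det(\bI+t\bS)}=\E_{\bxi,\bxi'}\exp\big(2\ii\sqrt t\,\re(\bxi^*\bH\bxi')\big)=\E_{\bxi,\bxi'}\prod_{i,j}e^{2\ii\re(\bar c_{ij}H_{ij})}.
\]
We wish to multiply by $t^k\se_k(\bS)$ and average over $\bH$. For $\alpha<2$ and $k\ge1$, this factor is not integrable, so the order of the averages needs justification. Write $H_{ij}=\sqrt{a_{ij}}\,g_{ij}$ and condition on the $a_{ij}$. Then $\se_k(\bS)$ is integrable, and we may average over the $g_{ij}$ before $(\bxi,\bxi')$.

By the Cauchy--Binet formula, $\se_k(\bS)$ is a linear combination of products of a minor of $\bH$ and a minor of $\overline\bH$. In each monomial, every row index and every column index is therefore used at most once by $\bH$ and at most once by $\overline\bH$. In particular an entry $h$ occurs as $1$, $h$, $\bar h$ or $|h|^2$. Put $y=|c|^2$. The conditional means of these four expressions, weighted by $e^{2\ii\re(\bar ch)}$, are
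\begin{equation}\label{eq:four}
e^{-ay},\qquad \ii ac\,e^{-ay},\qquad \ii a\bar c\,e^{-ay},\qquad (a-a^2y)e^{-ay}.
\end{equation}
By \eqref{eq:laplace}, their absolute values have means over $a$ at most $1$, $Ky^{(\gamma-1)/2}$, $Ky^{(\gamma-1)/2}$ and $Ky^{\gamma-1}$, respectively. For the entry $(i,j)$, $y^{\gamma-1}$ is a constant multiple of $d_id_j'$. The restriction on the indices thus bounds the product of these means, for any monomial, by $K\prod_i(1+d_i)\prod_j(1+d_j')$. By \eqref{eq:integrable} and Fubini's theorem, we may now average over the $a_{ij}$ before $(\bxi,\bxi')$ as well.

\emph{Step 3: reduction to a Gaussian matrix.}
Fix $\bxi$ and $\bxi'$ with nonzero coordinates. By \eqref{eq:laplace}, the means over $a$ of the expressions \eqref{eq:four} are $e^{-y^\gamma}$ times
\[
1,\qquad \ii q,\qquad \ii\bar q,\qquad \gamma^2y^{\gamma-1}-|q|^2,\qquad\text{where }q=\gamma y^{\gamma-1}c .
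\]
These four numbers are the means of $1$, $w+\ii q$, $\bar w+\ii\bar q$ and $(w+\ii q)(\bar w+\ii\bar q)$ for $w\sim\mathcal{CN}(0,\gamma^2y^{\gamma-1})$. The product of the factors $e^{-y^\gamma}$ over all entries is $e^{-\tau\psi\psi'}$. For the entry $(i,j)$,
\[
t\,\gamma^2y^{\gamma-1}=\tau d_id_j',\qquad \sqrt t\,q=\kappa\tau\,d_i\xi_i\,d_j'\overline{\xi_j'} .
\]

Let $\bZ$ be a standard complex Gaussian $n\times m$ matrix, and put $\vartheta=\kappa\sqrt\tau$. Apart from the factor $e^{-\tau\psi\psi'}$, the average of each monomial is thus obtained by the substitutions
\begin{align*}
\sqrt t\,\bH&\ \longrightarrow\ \sqrt\tau\,\bD^{1/2}\big(\bZ+\ii\vartheta\bze(\bze')^*\big)(\bD')^{1/2},\\
\sqrt t\,\bH^*&\ \longrightarrow\ \sqrt\tau\,(\bD')^{1/2}\big(\bZ^*+\ii\vartheta\bze'\bze^*\big)\bD^{1/2},
\end{align*}
followed by an average over $\bZ$. With $\widetilde\bSig=(\bD')^{1/2}\bSig(\bD')^{1/2}$, this yields
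\begin{equation}\label{eq:reduced}
\E\,p_k(t;\bS)=\tau^k\,\E_{\bxi,\bxi'}\Big[e^{-\tau\psi\psi'}\,\E_{\bZ}\,\se_k\Big(\widetilde\bSig\big(\bZ^*+\ii\vartheta\bze'\bze^*\big)\widetilde\bL\big(\bZ+\ii\vartheta\bze(\bze')^*\big)\Big)\Big].
\end{equation}

\emph{Step 4: the Gaussian average.}
For $k=0$, \eqref{eq:reduced} is already \eqref{eq:twoside}. Let $k\ge1$, let $\mathbf G$ be a standard complex Gaussian $k\times k$ matrix, and let $\mathbf u,\mathbf v\in\mathbb C^k$. We have $\det(\mathbf G+\ii\vartheta\mathbf u\mathbf v^*)=\det\mathbf G+\ii\vartheta\,\mathbf v^*\adj(\mathbf G)\mathbf u$. Distinct minors of $\mathbf G$ are orthogonal, and a minor of order $l$ has mean squared modulus $l!$. Hence
\[
\E\big[\det(\mathbf G+\ii\vartheta\mathbf u\mathbf v^*)\det(\mathbf G^*+\ii\vartheta\mathbf v\mathbf u^*)\big]=k!-(k-1)!\,\vartheta^2\|\mathbf u\|^2\|\mathbf v\|^2 .
\]
Since $\bZ$ is unitarily invariant, we may diagonalize $\widetilde\bL$ and $\widetilde\bSig$ in \eqref{eq:reduced}. By Cauchy--Binet, the inner mean then equals
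\[
\sum_{|I|=|J|=k}\ \prod_{i\in I}\tilde\lambda_i\prod_{j\in J}\tilde\lambda_j'\,\Big(k!-(k-1)!\,\kappa^2\tau\sum_{i\in I}|\tilde\zeta_i|^2\sum_{j\in J}|\tilde\zeta_j'|^2\Big).
\]
By \eqref{eq:beta}, this is $k!\,\varepsilon_k\varepsilon_k'-(k-1)!\,\tau\beta_k\beta_k'$, which proves \eqref{eq:twoside}.

\section*{Appendix C\\Proof of Proposition~\ref{prop:ibp}}

Comparing coefficients in $(\bI+x\bL\bD)\adj(\bI+x\bL\bD)=\det(\bI+x\bL\bD)\,\bI$ gives
\[
\mathbf N_k:=\varepsilon_k\bI-\bT_k=\bL\bD\bT_{k-1}.
\]
We apply Gaussian integration by parts to the vector field $\mathbf V=e^{-\tau\psi}\mathbf N_k\bxi$. First, since $\bxi^*\bD\bxi=\gamma\psi$,
\begin{equation}\label{eq:left}
\bxi^*\bL^{-1}\mathbf V=e^{-\tau\psi}\,\bxi^*\bD\bT_{k-1}\bxi=\gamma\,e^{-\tau\psi}(\psi\varepsilon_{k-1}-\beta_{k-1}).
\end{equation}

Next we compute the divergence. The variable $d_i$ occurs only in column $i$ of $\bI+x\bL\bD$, and row $i$ of the adjugate does not involve that column. The off-diagonal entries in row $i$ of $\mathbf N_k$ therefore do not depend on $\xi_i$. The diagonal entry is
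\[
[\mathbf N_k]_{i,i}=\sum_{|I|=k,\ i\in I}\det\bL_{I,I}\prod_{j\in I}d_j ,
\]
which is $d_i$ times a factor that does not depend on $\xi_i$. The Wirtinger derivative $\partial_i=\partial/\partial\xi_i$ satisfies $\partial_i(d_i\xi_i)=\gamma d_i$ and $\partial_i\psi=d_i\bar\xi_i$. Thus
\[
\partial_iV_i=e^{-\tau\psi}\big(\gamma[\mathbf N_k]_{i,i}-\tau d_i\bar\xi_i[\mathbf N_k\bxi]_i\big).
\]
Summing over $i$ and using $\Tr\mathbf N_k=k\varepsilon_k$, we obtain
\begin{equation}\label{eq:right}
\sum_i\partial_iV_i=\gamma\,e^{-\tau\psi}(k\varepsilon_k-\tau\beta_k).
\end{equation}

It remains to justify the identity $\E\big[[\bxi^*\bL^{-1}]_iV_i\big]=\E[\partial_iV_i]$. The entries of $\mathbf N_k$ are affine in each $d_j$, and $d_i^2|\xi_i|^2=\gamma d_i|\xi_i|^\alpha$. Both sides are therefore absolutely integrable by \eqref{eq:integrable}. Fix nonzero values of the other coordinates and integrate by parts over $|\xi_i|>\epsilon$ against $\exp(-\bxi^*\bL^{-1}\bxi)$. Near the origin, $V_i=O(1+|\xi_i|^{\alpha-1})$. The boundary term is thus $O(\epsilon+\epsilon^\alpha)$ and vanishes as $\epsilon\to0$. It follows that \eqref{eq:left} and \eqref{eq:right} have the same mean, which is \eqref{eq:ibp}.

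\section*{Appendix D\\Proof of Theorem~\ref{thm:law}}

Fix a real $s\in(0,1)$ and put $\nu=\kappa s$, so that $t^s=\tau^\nu$. Write $M_k=\cM_k(s;\bL_\alpha)$ and $M_k'=\cM_k(s;\bSig_\alpha)$. By Lemma~\ref{lem:cont}, these numbers are finite for $k\le m$. For $0\le k\le m-1$, set
\[
u_k=\E\big[\varepsilon_k\psi^{-k-\nu}\big],\qquad v_k=\E\big[\beta_k\psi^{-k-1-\nu}\big],
\]
and define $u_k'$ and $v_k'$ in the same way. From \eqref{eq:tail}, \eqref{eq:oneside} and Tonelli's theorem,
\begin{equation}\label{eq:diff}
M_{k+1}-M_k=\nu\int_0^\infty\tau^{k+\nu-1}\,\E\big[\varepsilon_ke^{-\tau\psi}\big]d\tau=\nu\,\Gamma(k+\nu)\,u_k .
\end{equation}
In particular $0\le v_k\le u_k<\infty$.

Multiply \eqref{eq:ibp} by $\tau^{k+\nu-1}$ and integrate over $\tau>0$. Each of the four terms is finite, and we obtain
\begin{equation}\label{eq:rec}
u_{k-1}-v_{k-1}=ku_k-(k+\nu)v_k,\qquad 1\le k\le m-1 .
\end{equation}
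We claim that, for $0\le k\le m-1$,
\begin{equation}\label{eq:two}
M_k=\Gamma(k+\nu)\big(ku_k-(k+\nu)v_k\big),\qquad M_{k+1}=\Gamma(k+1+\nu)(u_k-v_k).
\end{equation}
The first equality holds for $k=0$ because $M_0=v_0=0$. For any $k$, adding \eqref{eq:diff} to the first equality gives the second. The second equality at $k$, together with \eqref{eq:rec}, gives the first at $k+1$. This proves \eqref{eq:two}, and the primed version follows in the same way.

Let $Y_k=\Gamma(k)M_kM_k'/\Gamma(k+\nu)$ be the right side of \eqref{eq:factor}. For $1\le k\le m-1$, \eqref{eq:two} gives
\begin{align*}
\frac{Y_{k+1}-Y_k}{(k-1)!\,\Gamma(k+\nu)}
&=k(k+\nu)(u_k-v_k)(u_k'-v_k')-\big(ku_k-(k+\nu)v_k\big)\big(ku_k'-(k+\nu)v_k'\big)\\
&=\nu\big(k\,u_ku_k'-(k+\nu)\,v_kv_k'\big).
\end{align*}
On the other hand, integrate the two terms of \eqref{eq:twoside} separately against $\nu\tau^{\nu-1}d\tau$. By \eqref{eq:tail}, Tonelli's theorem and the independence of $\bxi$ and $\bxi'$,
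\[
\cM_{k+1}(s;\bS)=\cM_k(s;\bS)+\nu\big(k!\,\Gamma(k+\nu)\,u_ku_k'-(k-1)!\,\Gamma(k+1+\nu)\,v_kv_k'\big).
\]
The increment here equals $Y_{k+1}-Y_k$. For $k=0$, the same integration gives $\cM_1(s;\bS)=\Gamma(1+\nu)u_0u_0'=Y_1$. Hence $\cM_k(s;\bS)=Y_k<\infty$ for $1\le k\le m$.

Both sides of \eqref{eq:factor} are therefore holomorphic for $0<\re s<1$, and they agree on this strip. They are also continuous up to $\re s=0$. Since $\E\,G_k^{\kappa s}=\Gamma(k+\kappa s)/\Gamma(k)$, the logarithms of the two sides of \eqref{eq:law} have the same characteristic function. This proves \eqref{eq:law}.

\section*{Appendix E\\Proof of Theorem~\ref{thm:main}}

1) Put $r_0=n-m+1$, and let $\Phi(s)$ be the right side of \eqref{eq:main}. By Lemma~\ref{lem:cont}, $\cM_k(s;\bL_\alpha)$ is holomorphic for $0<\re s<n-k+1$, and $\cW_k(s;\bSig_\alpha)$ is holomorphic for $\re s>0$. Thus $\Phi$ is holomorphic for $0<\re s<r_0$. Summing \eqref{eq:factor} over $k$ and using \eqref{eq:sum} shows that $\mu(-s)=\Phi(s)$ for $0<s<1$.

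To enlarge this range we use Landau's theorem: the Laplace transform of a positive measure on a half-line is singular at its abscissa of convergence, when that abscissa is finite \cite[Ch.~II, Theorem 5b]{widder}. The eigenvalues $\lambda\ge1$ of $\bS$ contribute to $\mu(-s)$ a function that is holomorphic for $\re s>0$. The eigenvalues $\lambda<1$ contribute a Laplace transform of a positive measure in the variable $-\log\lambda$.

Let $s_0\ge1$ be the supremum of the real $s$ for which $\mu(-s)$ is finite. If $s_0<r_0$, then $\Phi$ continues $\mu(-s)$ holomorphically across $s_0$, which contradicts Landau's theorem. Hence $s_0\ge r_0$, and the identity theorem gives \eqref{eq:main} on the whole strip.

Now let $s\uparrow r_0$. The terms of $\Phi(s)$ with $k<m$ remain bounded. In the term $k=m$, Lemma~\ref{lem:cont} and Fatou's lemma give $\cM_m(s;\bL_\alpha)\to\infty$, while
\[
\cW_m(s;\bSig_\alpha)\longrightarrow\E\,\sh_{r_0}(\bSig_\alpha^{-1})>0 .
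\]
Therefore $\mu(-s)\to\infty$. Since $\mu(-s)\le1+\mu(-s')$ for $0<s\le s'$, it follows that $\mu(-s')=\infty$ for every $s'\ge r_0$.

2) Formula \eqref{eq:integer} is \eqref{eq:main} at $s=r$, with \eqref{eq:Wint} and $b=m-k$. For the last statement, choose $\rho\in(r,r_0)$. Part 1 gives $\E\|\bS^{-1}\|^\rho<\infty$, so the second part of Lemma~\ref{lem:cont} applies to $\bS$. Multiplying \eqref{eq:factor} by $\sin(\pi s)/(\pi s)$ and continuing to $s=r$, we obtain
\[
\cW_k(r;\bS)=\frac{\Gamma(k)}{\Gamma(k+\kappa r)}\,\cM_k(r;\bL_\alpha)\,\cW_k(r;\bSig_\alpha).
\]
Applying \eqref{eq:Wint} on both sides with $k=m-b$ gives $\E\,\chi_{r,b}(\bS^{-1})=J_{r,b}$.

\end{document}
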